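# Superset queries and conservative inference: A direct proof of their equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner may obtain information about a language by asking questions or by watching examples go by. Lange and Zilles found an exact link between these two regimes: an indexable class is learnable with extra superset queries if and only if it is conservatively learnable from positive data.

This note gives a short, self-contained proof of that theorem. The original argument simulates a query learner on a text, shows that the simulation never overgeneralizes, and then invokes a separate theorem to obtain a conservative learner. We show that the last two steps can be dropped. If each query is answered with the earliest counterexample in the text, the simulation is conservative as it stands. The converse inclusion becomes a single search through finite sequences.

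## 1 Introduction

In Angluin's [2] model of query learning, a learner questions an oracle finitely often and then commits to one hypothesis. In Gold's [4] model, a learner reads an endless list of examples and may revise its guess finitely often. It is called conservative [1] if it gives up a guess only when the data contradict it.

Lange and Zilles [8, Theorem 8] proved that conservative learners have exactly the power of learners asking superset queries, provided the queries may concern languages outside the target class. In symbols, *xSupQ* = *ConsvTxt*. Later work characterizes further Gold-style models by queries [9, 10] and treats classes that are not indexable [5]; see also the survey [7].

The harder inclusion is *xSupQ* ⊆ *ConsvTxt*, and its proof in [8] has three stages. First, the query learner is simulated on the available examples, and its guess is intersected with all queries answered 'yes'. Second, an argument by contradiction shows that this intersection is never a proper superset of the target. Third, a result from [11] converts a learner with that property into a conservative one. (For a counterpart of this conversion with recursively enumerable hypotheses, see [6].)

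Our proof needs only the first stage. We answer each query with the *earliest* counterexample in the text. Then further data can never alter a negative answer. They can alter a positive answer only by falling outside the intersection, that is, by refuting the current hypothesis. So as long as the hypothesis is unrefuted, the whole dialogue stays the same, and hence so does the hypothesis. This argument does not even use the correctness of the query learner.

For the other inclusion, [8] generates a text for the target by queries and runs the conservative learner along it. We instead search all finite sequences for one that passes a simple test.

The theorem, the time-bounded simulation, the intersections, and the use of $\Sigma^*\setminus\{w\}$ to test membership are all due to [8]. The sequences we search for are locking sequences in the sense of Blum and Blum [3]. The way a conservative learner yields them is familiar from work on tell-tale sets [1, 11]. Our contribution is the shorter argument, in particular the observation that the simulation can be made conservative outright. No result from the cited papers is used in the proof.

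## 2 Notions and Notations

We work with the models of [8]. A *language* is a subset of $\Sigma^*$, where $\Sigma$ is a finite alphabet containing $a$ and $b$. An *indexing* is a sequence $(L_i)_{i\in\mathbb N}$ of languages for which '$w\in L_i$' is decidable uniformly in $w$ and $i$. It *comprises* a class $\mathcal C$ if it lists every member of $\mathcal C$. The class is *indexable* if some indexing lists exactly its members.

Fix an indexing $(L_i)_{i\in\mathbb N}$ and a target language $L$. A *superset query* is an index $i$, though we also speak of querying $L_i$. The truthful answer is 'yes' if $L\subseteq L_i$. Otherwise it is 'no', together with an arbitrary *counterexample* from $L\setminus L_i$. For a *restricted* query the counterexample is withheld.

A *query learner* is a deterministic algorithm that may pose such queries. It *learns* $\mathcal C$ if, for every $L\in\mathcal C$ and every choice of truthful answers, it halts with a hypothesis $i$ such that $L_i=L$. We write *xSupQ* for the collection of indexable classes $\mathcal C$ that can be learned in this way with respect to some indexing comprising $\mathcal C$. With restricted queries we obtain *xresSupQ*. A learner may ignore counterexamples, so *xresSupQ* ⊆ *xSupQ*.

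A *segment* is a non-empty finite sequence $\sigma$ of words. Its length is $|\sigma|$ and its set of words is $\mathit{content}(\sigma)$. A *text* for $L$ is an infinite sequence $t=(w_0,w_1,\ldots)$ whose set of words is $L$, and $t_n$ stands for $(w_0,\ldots,w_n)$. The empty language has no text.

An *inductive inference machine* (IIM) is a partial computable map $M$ from segments to indices. It *identifies* $\mathcal C$ with respect to $(L_i)_{i\in\mathbb N}$ if, on each text $t$ for each $L\in\mathcal C$, all values $M(t_n)$ are defined and are eventually equal to one fixed index of $L$. It is *conservative* if, for all initial segments $\sigma,\tau$ of such a text with $\tau$ extending $\sigma$,

$$\mathit{content}(\tau)\subseteq L_{M(\sigma)}\quad\Longrightarrow\quad M(\tau)=M(\sigma).\tag{1}$$

*ConsvTxt* consists of the indexable classes $\mathcal C$ that some conservative IIM identifies with respect to some indexing comprising $\mathcal C$.

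## 3 Learning with extra superset queries

The query learner constructed below needs no counterexamples. So the proof also gives the equality of restricted and unrestricted queries, which is a separate result in [8, Theorem 6(a)].

**Theorem 1** *xresSupQ* = *xSupQ* = *ConsvTxt*.

*Proof.* '*ConsvTxt* ⊆ *xresSupQ*': Let $M$ identify $\mathcal C$ conservatively with respect to $(L_i)_{i\in\mathbb N}$. For the queries, interleave this indexing with $\emptyset$ and the languages $\Sigma^*\setminus\{w\}$, $w\in\Sigma^*$. Let $L\in\mathcal C$ be the target.

The query learner first queries $\emptyset$, and returns it if the answer is 'yes'. Otherwise $L\neq\emptyset$. The learner then goes through an effective list of all segments $\sigma$ and returns $L_{M(\sigma)}$ for the first one satisfying

$$\mathit{content}(\sigma)\subseteq L\subseteq L_{M(\sigma)}.\tag{2}$$

The left inclusion is tested first, using that $w\in L$ iff the query $\Sigma^*\setminus\{w\}$ is answered 'no'. If it holds, then $\sigma$ begins a text for $L$. So $M(\sigma)$ is defined, and one more query tests the right inclusion.

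Some segment satisfies (2), because $M$ identifies $L$. Given any $\sigma$ satisfying (2), extend it to a text for $L$. By (1), $M$ never abandons $M(\sigma)$ on this text. Hence $L_{M(\sigma)}=L$.

'*xSupQ* ⊆ *ConsvTxt*': Let the query learner $Q$ learn $\mathcal C$ with respect to $(L_i)_{i\in\mathbb N}$. As hypotheses we use a symbol $\bot$ and the non-empty finite sets $F\subseteq\mathbb N$, with the meanings

$$H_\bot=\emptyset,\qquad H_F=\bigcap_{i\in F}L_i .$$

Coding $\bot$ by $0$ and $F$ by $\sum_{i\in F}2^i$ makes this an indexing comprising $\mathcal C$.

For a finite or infinite sequence $s$ of words, let $R(s)$ be the run of $Q$ under the following rule.

> Answer the query $i$ with 'yes' if all words of $s$ lie in $L_i$. Otherwise answer 'no' and supply the earliest word of $s$ outside $L_i$.

If $R(s)$ halts, let $F(s)$ consist of its final hypothesis and all its queries answered 'yes'. For a segment $\sigma$, put

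$$M(\sigma)=\begin{cases}F(\sigma)&\text{if $R(\sigma)$ halts within $|\sigma|$ steps,}\\ \bot&\text{otherwise.}\end{cases}$$

Only the steps of $Q$ are counted here, not the work of finding the answers. The answers are computable from $\sigma$, so $M$ is total and computable.

*$M$ identifies $\mathcal C$.* Let $t$ be a text for $L\in\mathcal C$. The answers in $R(t)$ are truthful for $L$, so $R(t)$ halts with an index of $L$. All other members of $F(t)$ are indices of supersets of $L$, so $H_{F(t)}=L$. Once $t_n$ contains the finitely many counterexamples used in $R(t)$, it answers each query of that run exactly as $t$ does, and so $R(t_n)=R(t)$. Once $n$ also exceeds the length of this run, $M(t_n)=F(t)$.

*$M$ is conservative.* Let $\tau$ extend $\sigma$, with $\mathit{content}(\tau)\subseteq H_{M(\sigma)}$. Since $\tau$ is non-empty, $M(\sigma)\neq\bot$, so $R(\sigma)$ halts within $|\sigma|\le|\tau|$ steps. Consider a query $i$ of this run.

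- If $\sigma$ answers 'yes', then so does $\tau$, because $\mathit{content}(\tau)\subseteq H_{F(\sigma)}\subseteq L_i$.
- If $\sigma$ answers 'no', then so does $\tau$, with the same earliest counterexample.

Thus $R(\tau)=R(\sigma)$, and therefore $M(\tau)=M(\sigma)$. □

The choice of counterexamples, which is left open in [8], matters. Take $\mathcal C=\{\Sigma^*\}$, $L_0=\emptyset$, and $L_i=\Sigma^*$ for $i\geq1$. Let $Q$ query $L_0$, and then return $1$ if the counterexample is $a$ and $2$ otherwise. Suppose the simulation supplied the lexicographically least counterexample seen so far. On a text starting with sufficiently many copies of $b$ followed by $a$, it would switch from $\{2\}$ to $\{1\}$, although $H_{\{2\}}=\Sigma^*$ cannot be refuted. So this simulation is not conservative.

## 4 Summary

The table sets the steps of the original proof beside those of ours.

| Task | Proof in [8] | Present proof |
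|---|---|---|
| Building the query learner | Generate a text by queries and run the IIM along it | Search for a segment satisfying (2) |
| Building the IIM | Simulate and intersect, keeping the previous guess on a timeout | Simulate with earliest counterexamples and intersect |
| Excluding overgeneralization | Argument by contradiction from the correctness of the query learner | Not needed |
| Obtaining conservativeness | Pass to a second IIM by a theorem from [11] | Neither kind of answer changes |
| *xresSupQ* = *xSupQ* | Separate simulation | Follows from the same two inclusions |

The present proof also includes the convergence argument omitted in [8] and covers the empty target language. It never uses that $\mathcal C$ itself is indexable. The IIM it produces satisfies (1) on all segments, whether or not they come from a language in $\mathcal C$.

We know of no proof in the later literature that is simpler than the one in [8]. The full texts of [5, 7, 9, 10] were not available to us, however, so the step-by-step comparison is with [8] alone.
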